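# Uncapacitated Directed Multicuts by Breadth-First Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Uncapacitated Directed Multicut (UDM) problem one must delete as few edges as possible from a simple directed graph so that no path remains from $s$ to $t$ for any pair $(s,t)$ in a given list. Kortsarts, Kortsarz, and Nutov proved that, in a graph with $n$ nodes and $m$ edges, a solution of size $O((n\log n\cdot opt)^{2/3})$ can be found in $\tilde O(n^2m)$ time, where $opt$ is the optimal size. We give a short, self-contained proof of their theorem, with the same size and time bounds. It uses no flows and no min-max theorem. The algorithm is deterministic, and needs only breadth-first search and a table of pairs that it has already separated.

**Keywords:** directed multicut; approximation; breadth-first search; ball growing

## 1. INTRODUCTION AND PRELIMINARIES

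Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Throughout, $G$ is *simple*: it has no loops and at most one edge from $u$ to $v$ for each ordered pair $(u,v)$. For a set $K$ of ordered pairs of distinct nodes, a *$K$-multicut* is an edge set that meets every $(s,t)$-path with $(s,t)\in K$. The problem UDM asks for a $K$-multicut with the fewest edges. We write $opt$ for this minimum.

Most approximation algorithms for directed multicut round a linear program, and they allow arbitrary edge capacities. The ratio $O(\sqrt{n\log n})$ of Cheriyan, Karloff, and Rabani [3] was lowered to $O(\sqrt n)$ by Gupta [6], to $\tilde O(n^{11/23})$ by Agarwal, Alon, and Charikar [1], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [2]. The last two algorithms are randomized. Here $\tilde O$ hides factors polylogarithmic in $n$.

Kortsarts, Kortsarz, and Nutov [8] took a combinatorial route. The purpose of this note is to give a simpler proof of their main theorem, which we state with the logarithms in the running time made explicit.

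**Theorem 1.1.** *There is a deterministic algorithm that, given a simple directed graph and a set $K$, computes in $O(n^2m\log^2 n)$ time a $K$-multicut with $O((n\log n\cdot opt)^{2/3})$ edges.*

The resulting ratio $\tilde O(n^{2/3}/opt^{1/3})$ is smaller than all of those above when $opt\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. We do not treat the second result of [8], which concerns general capacities.

Pairs of $K$ at small distance are easily handled by deleting whole paths. For distant pairs, the proof in [8] finds a cut that disconnects many pairs of nodes per deleted edge. Its main effort goes into showing that these pairs were connected *before* the cut. This takes an induction on edge-disjoint paths in four-layered multigraphs, a reduction from many layers to four, Menger's theorem, and a doubling argument over a sequence of maximum flows.

We avoid all four steps, because we never need a lower bound on the number of connected pairs. A cut is charged to the separated pairs that have not been charged before, whether or not they were connected, and these pairs are then *marked*. Consider the nodes lying between $s$ and $t$, and a ball around $s$ or $t$ that holds at most half of them. If no node of the ball has many marks, then the edges between two consecutive layers of the ball can be paid for. If some node has many marks, we move the endpoint to that node, and the set of nodes in between loses a quarter of its size. The latter can happen only $O(\log n)$ times in a row.

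We write $d(u,v)$ for the number of edges on a shortest $(u,v)$-path in the current graph, with $d(v,v)=0$, and $d(u,v)=\infty$ when there is no such path. The set of edges with tail in $S$ and head in $T$ is $\delta(S,T)$. Isolated nodes may be discarded, so we assume $2\le n\le 2m$. The algorithm has an integer parameter $p\ge1$, which is chosen at the end. We put
$$\lambda=2+\log_{4/3}n .$$

**Remark.** The overall plan, to delete short paths greedily and charge the other cuts to pairs of nodes, is that of [8]. Level cuts among the nodes between $s$ and $t$ appear in [3, 6], and the counting of separated pairs in [6]. Bounding a cut by the product of two layer sizes is the argument of Even and Tarjan [4]. Lemma 2.1 is ball growing in the manner of Leighton and Rao [9], at a quadratic rather than an exponential rate. Fineman [5], in a different setting, also measures progress by the shrinking of a set defined by reachability.

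The problem of separating all distant pairs was studied by Hajiaghayi and Leighton [7] and by Varadarajan and Venkataraman [10]. As noted in [8], the paper [10] independently proves the bound for this problem that underlies Theorem 1.1, by a different argument. We have not been able to consult that argument, so the comparison above is with [8] only.

## 2. THE ALGORITHM FOR THE UNCAPACITATED CASE

**Definition 2.1.** *The* interval *of a pair $(s,t)$ is*
$$I(s,t)=\{v\in V:\ d(s,v)<\infty \text{ and } d(v,t)<\infty\}.$$

A path with both ends in $I(s,t)$ lies entirely in $I(s,t)$, since each of its nodes is reachable from $s$ and reaches $t$.

**Definition 2.2.** *A* marking *of $G$ is a set $M\subseteq V\times V$ such that $d(u,v)=\infty$ for every $(u,v)\in M$. Given $M$, a* paid cut *is a pair $(C,Q)$, where $Q\subseteq (V\times V)\setminus M$ and $C$ is a nonempty $Q$-multicut with*
$$|C|\le 16|Q|/p^2 .$$

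A marking need not contain all the disconnected pairs; in particular, the empty set is a marking. We store $M$ as an $n\times n$ table.

The first lemma will select the layer at which to cut.

**Lemma 2.1.** *Let $x_0=1$ and $x_1,\dots,x_p\ge0$, and put $b_i=x_0+\dots+x_i$. If $b_p<N$, then $x_ix_{i+1}\le 4Nb_i/p^2$ for some $i\in\{0,\dots,p-1\}$.*

**Proof.** Put $\alpha=N/p^2$. As $b_p<\alpha p^2$, there is a least $i\in\{0,\dots,p-1\}$ with $b_{i+1}<\alpha(i+1)^2$. If $i=0$, then $x_0x_1<\alpha=\alpha b_0$. Otherwise $b_i\ge\alpha i^2$ and $b_{i-1}\ge\alpha(i-1)^2$. Hence $x_i+x_{i+1}=b_{i+1}-b_{i-1}<4\alpha i$, and so $x_ix_{i+1}\le(2\alpha i)^2\le4\alpha b_i$. ∎

**Lemma 2.2.** *Let $M$ be a marking of a simple directed graph $G$, and let $2p<d(s,t)<\infty$. In $O(n^2)$ time one can find either a paid cut, or a pair $(s',t')$ with*
$$d(s,t)-p\le d(s',t')<\infty\qquad\text{and}\qquad |I(s',t')|\le\tfrac34|I(s,t)| .$$

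**Proof.** Let $W=I(s,t)$ and $N=|W|$. Since $d(s,t)>2p$, the balls
$$X=\{v\in W: d(s,v)\le p\},\qquad Y=\{v\in W: d(v,t)\le p\}$$
are disjoint, so one of them has at most $N/2$ nodes. Reversing all edges and all ordered pairs exchanges $X$ and $Y$ and preserves the statement. We may therefore assume $|X|\le N/2$.

*Case 1: some $u\in X$ has $(u,v)\in M$ for at least $N/4$ nodes $v\in W$.* The interval $I(u,t)$ is a subset of $W$. It contains none of these nodes $v$, because $u$ cannot reach them. Thus $|I(u,t)|\le 3N/4$. Also $d(s,t)-p\le d(u,t)<\infty$, because $u\in X$. We return the pair $(u,t)$.

*Case 2: there is no such $u$.* Let $L_i=\{v\in W:d(s,v)=i\}$. Apply Lemma 2.1 with $x_i=|L_i|$, noting that $b_p=|X|<N$. For the index $i<p$ that it gives, put
$$S=L_0\cup\dots\cup L_i,\qquad C=\delta(S,W\setminus S),\qquad Q=\bigl(S\times(W\setminus S)\bigr)\setminus M .$$
Every path from $S$ to $W\setminus S$ stays in $W$, and so uses an edge of $C$. Hence $C$ is a $Q$-multicut. It is nonempty, since $s\in S$ reaches $t\in W\setminus S$.

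As $S\subseteq X$, we have $|W\setminus S|\ge N/2$. By the assumption of this case, each $u\in S$ is then the first node of at least $N/4$ pairs of $Q$. Thus $|Q|\ge N|S|/4$. Finally, the distance from $s$ grows by at most one along an edge, so every edge of $C$ goes from $L_i$ to $L_{i+1}$. Since $G$ is simple,
$$|C|\le|L_i|\,|L_{i+1}|\le 4N|S|/p^2\le16|Q|/p^2 .$$
We return the paid cut $(C,Q)$.

The computation consists of a breadth-first search from $s$, a backward one from $t$, and a constant number of scans of $E$ and of the table $M$. It takes $O(n^2)$ time. ∎

**Corollary 2.3.** *Given a marking of a simple directed graph and a pair $(s,t)$ with $\lambda p<d(s,t)<\infty$, one can find a paid cut in $O(n^2\log n)$ time.*

**Proof.** Apply Lemma 2.2 to $(s,t)$, then to the pair it returns, and so on, until it returns a paid cut. After $j$ replacements the current pair has finite distance greater than $(\lambda-j)p$, and its interval has at most $(3/4)^jn$ nodes. The interval is nonempty, so $j\le\log_{4/3}n=\lambda-2$. The distance therefore exceeds $2p$, and the lemma can be applied again. The same bound on $j$ shows that a paid cut is returned within $O(\log n)$ applications. ∎

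This cut need not separate the original pair $(s,t)$. It does contain an edge, which is enough for the following procedure to make progress.

> **Input:** An instance $(G,K)$ of UDM and an integer $p\ge1$.
>
> **Initialization:** $A,B,M\leftarrow\emptyset$.
>
> **For** each $(s,t)\in K$, **while** $d(s,t)<\infty$ **do:**
>
> (a) If $d(s,t)\le\lambda p$, let $P$ be the edge set of a shortest $(s,t)$-path, and set $A\leftarrow A\cup P$, $G\leftarrow G-P$.
>
> (b) Otherwise, find a paid cut $(C,Q)$ by Corollary 2.3, and set $B\leftarrow B\cup C$, $G\leftarrow G-C$, $M\leftarrow M\cup Q$.
>
> **Output:** $A\cup B$.

**Lemma 2.4.** *The procedure runs in $O(n^2m\log n)$ time and outputs a $K$-multicut of size at most*
$$\lambda p\cdot opt+16n^2/p^2. \tag{1}$$

**Proof.** The pairs of $Q$ enter $M$ only after a $Q$-multicut has been deleted, and edges are never restored. So $M$ is always a marking, and step (b) is legitimate. Every iteration deletes an edge, so there are at most $m$ iterations. At the end every pair of $K$ is disconnected.

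Each iteration takes $O(n^2\log n)$ time. In addition, each of the at most $n^2$ pairs of $K$ needs one last search, in $O(m)$ time, to find that $d(s,t)=\infty$. This gives the time bound.

The paths deleted in step (a) are edge-disjoint, and every $K$-multicut of the input graph meets each of them. So there are at most $opt$ such paths, and $|A|\le\lambda p\cdot opt$. The sets $Q$ used in step (b) are pairwise disjoint subsets of $V\times V$, so $|B|\le16n^2/p^2$. ∎

**Proof of Theorem 1.1.** Run the procedure on the input graph for every power of two $p$ with $1\le p\le n$, and keep the smallest output. This takes $O(n^2m\log^2n)$ time.

If $opt=0$, no edge is deleted. Otherwise let $q=(n^2/(\lambda\cdot opt))^{1/3}$. Then $q\le n$ and
$$\lambda q\cdot opt=n^2/q^2=(\lambda n\cdot opt)^{2/3}.$$
If $q<1$, this quantity exceeds $n^2$, and so it bounds the size of any edge set. If $q\ge1$, one of the values tried satisfies $q/2<p\le q$, and for this value (1) is at most $65(\lambda n\cdot opt)^{2/3}$. Since $\lambda=O(\log n)$, the theorem follows. ∎

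**Remark.** The same procedure shows that $O((n\log n)^2/\ell^2)$ edges suffice to separate all pairs at distance at least $\ell$ in a simple directed graph, which is the size bound of [8, Corollary 2.5]. For $1\le\ell\le\lambda$ one may delete all edges. For $\ell>\lambda$, let $K$ consist of these pairs, and let $p$ be the largest integer with $\lambda p<\ell$. Distances never decrease, so step (a) is never executed. The output then has at most $16n^2/p^2\le64\lambda^2n^2/\ell^2$ edges.
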